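# An exponential lower bound for descent over ordered regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rodríguez-Chía, Nickel, Puerto and Fernández solve convex ordered Weber problems by moving from one ordered region to another, with one linear program per move. They state that the method remains polynomial for several new facilities. We show that this fails when the number $N$ of new facilities is part of the input. For their non-interchangeable model and every polyhedral gauge in the plane, we construct weighted instances with 16 demand points on which the method makes $2^{\Omega(N)}$ moves. The bound holds for every way of breaking ties and for every start in a bounded set given in advance. For a fixed number of demand points only $2^{O(N)}$ different programs exist. For rational polyhedral gauges the data have $O(N)$ bits each, and predicting the iterates is PSPACE-hard. The exponential bound extends to all planar gauges, without the estimate on the size of the data.

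**Key words:** Location theory, ordered Weber problem, multifacility location, descent algorithms, lower bounds

## 1 Introduction

Ordered objective functions put the median, center and centdian criteria into one model. The algorithms of Rodríguez-Chía, Nickel, Puerto and Fernández [9] for this model rest on a simple idea: sort the distances at the current solution, optimize with that order fixed, and sort again. We ask how often this may have to be repeated when several facilities are located.

Let $\gamma$ be a gauge on $\mathbb R^2$, whose unit ball $B$ is a compact convex set with $0$ in its interior. Until Section 5, $B$ is a polygon. We call $\gamma$ *rational* if the vertices of $B$ are rational. Demand points $a_1,\dots,a_M$ with weights $w_i>0$ define the distances $d_i(x)=w_i\gamma(x-a_i)$, whose sorted values are $d_{(1)}(x)\le\dots\le d_{(M)}(x)$. The non-interchangeable multifacility problem of [9, Section 4.1] asks for $X=(x_1,\dots,x_N)$ minimizing

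$$F(X)=\sum_{k=1}^N\sum_{j=1}^M\lambda_{kj}\,d_{(j)}(x_k)+\sum_{k,l}\mu_{kl}\,\gamma(x_k-x_l), \tag{1}$$

where $0\le\lambda_{k1}\le\dots\le\lambda_{kM}$ and $\mu_{kl}\ge0$. This function is convex.

A tuple $\sigma=(\sigma^1,\dots,\sigma^N)$ of permutations defines the *ordered region*

$$O_\sigma=\{X:\ d_{\sigma^k_1}(x_k)\le\dots\le d_{\sigma^k_M}(x_k)\text{ for all }k\}.$$

The linear program attached to $\sigma$ in [9] replaces $d_i(x_k)$ by a variable $z_{ki}\ge d_i(x_k)$ and imposes the order $\sigma^k$ on these variables. Substituting their least feasible values shows that it minimizes the convex function

$$F_\sigma(X)=\sum_{k=1}^N\sum_{j=1}^M\lambda_{kj}\max_{i\le j}d_{\sigma^k_i}(x_k)+\sum_{k,l}\mu_{kl}\,\gamma(x_k-x_l) \tag{2}$$

over $\mathbb R^{2N}$. We have $F_\sigma\ge F$, with equality on $O_\sigma$. The multifacility version of [9, Algorithm 3.1] has the following form.

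**ALGORITHM 1.1.**

- *Step 1.* Choose a starting point $X$.
- *Step 2.* Choose $\sigma$ with $X\in O_\sigma$.
- *Step 3.* Replace $X$ by a minimizer of $F_\sigma$. If $X\notin O_\sigma$, go to Step 2. We call this a *move*.
- *Step 4.* Either stop, or exchange two tied demand points in $\sigma$ and go to Step 3.

The rule that [9] gives for Step 4 will not matter. Our instances reach that step only after the optimum has been found.

The argument for polynomiality in [9] counts ordered regions, so it can apply only to fixed $N$. Blanco, Puerto and El-Haj Ben-Ali [2, Section 3] point out the lack of a polynomial bound for the iterative methods of [7, 9]. They solve (1) instead by a single program of polynomial size; see also [8]. This leaves open whether the descent itself can be slow. We know of no earlier superpolynomial lower bound for it.

We prove that it can need $2^{\Omega(N)}$ moves with $M=16$, for every planar gauge. For polyhedral gauges, each program on the way has a unique optimal $X$ and each move strictly decreases $F$. No rule for ties and no anticycling device can therefore help. The construction uses the following asymmetry in (2). We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

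**Example 1.1.** Take the $l_1$-norm, one new facility $x=(u,v)$, unit weights, all lambdas equal to 1, and the demand points $(-10,-10)$, $(10,-10)$, $(11,-9)$, $(12,-8)$. Near the origin, $d_1=20+u+v$ and $d_2=d_3=d_4=20-u+v$. Thus $F$ is affine there, while

$$F_{(1,2,3,4)}=F+6u^+,\qquad F_{(2,3,4,1)}=F+2u^-.$$

Crossing the bisector $u=0$ is resisted three times as strongly in one direction as in the other.

Two facilities that keep crossing such a bisector in opposite directions exert a net force, although neither ever rests on it. We use this force to hold the bits of a binary counter in place.

The counter is the one underlying the cube of Klee and Minty [5]. Evaluating a Boolean circuit by a linear program with two variables per inequality goes back to Lueker, Megiddo and Ramachandran [6]. The closest analogue in location theory is Vattani's exponential bound for the planar $k$-means method [12], where the objective is not convex. PSPACE-hardness of following an algorithm is known for simplex pivoting rules [1, 3] and for $k$-means [10].

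Section 2 describes the functions that distant demand points can produce. Section 3 encodes a sequence of bit flips by convex programs, and Section 4 realizes these programs in the plane. Section 5 treats PSPACE-hardness, general gauges and two related models.

## 2 Geometrical properties of the subproblems

Throughout, $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it.

**Definition 2.1.** *A sequence $X^0,\dots,X^T$ is* forced *if, for every $t<T$ and every $\sigma$ with $X^t\in O_\sigma$, the point $X^{t+1}$ is the unique minimizer of $F_\sigma$ and lies outside $O_\sigma$.*

Every execution of Algorithm 1.1 that starts at $X^0$ follows such a sequence. Moreover,

$$F(X^{t+1})\le F_\sigma(X^{t+1})<F_\sigma(X^t)=F(X^t).$$

Call an affine function *admissible* if its gradient is a positive multiple of a vertex of the polar set $B^o$.

**Lemma 2.1.** *Every nonconstant affine function on $\mathbb R^2$ is a difference of two admissible functions. There are four admissible linear functions whose nonnegative combinations give all linear functions.*

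*Proof:* Let $g\neq0$ be the given gradient. If $g$ is a multiple of a vertex $p$ of $B^o$, it is a difference of two positive multiples of $p$. Otherwise, since $B^o$ has at least three vertices, two distinct vertices $p,p'$ lie strictly on the same side of the line $\mathbb Rg$. Hence $wp-w'p'\in\mathbb Rg$ for some $w,w'>0$. This vector is nonzero, because $p$ and $p'$ lie on different rays from $0$. After scaling, and exchanging $p$ and $p'$ if necessary, it equals $g$. The constant terms can be chosen freely.

The second assertion follows from Steinitz's theorem (see [11]): an interior point of the convex hull of a planar set is interior to the convex hull of at most four of its points. We repeat a function if three suffice. □

A *layer* is a list $(\ell_1,\dots,\ell_r)$ of admissible functions, with repetitions allowed. Given multipliers $0\le\rho_1\le\dots\le\rho_r$ and a permutation $\pi$, its *term* is

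$$\sum_{j=1}^r\rho_j\max_{i\le j}\ell_{\pi_i}(x).$$

Its *sorted term* is obtained by using, at each $x$, a permutation that sorts the values $\ell_i(x)$. We need three kinds of layers.

1. A *single layer* $(\ell)$ with multiplier $\rho$ has the term $\rho\ell$.
2. A *hinge layer* $(\ell,\ell')$, with $\ell-\ell'=\varphi$ and multipliers $(0,\rho)$, has the term $\rho\ell'+\rho\varphi^+$ for both permutations.
3. A *sensor layer* $(\ell,\ell',\ell',\ell')$, with $\ell-\ell'=s$ and multipliers $(\rho,\rho,\rho,\rho)$, has the sorted term $\rho(\ell+3\ell')$. As in Example 1.1, its term is

$$\begin{cases}\rho(\ell+3\ell')+3\rho s^+&\text{if $\ell$ is placed first},\\ \rho(\ell+3\ell')+\rho s^-&\text{if $\ell$ is placed last}.\end{cases} \tag{3}$$

Layers can be combined freely, even though all facilities share the demand points and the lambdas must be monotone. We state this in any dimension.

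**Lemma 2.2.** *Let $\gamma$ be a polyhedral gauge on $\mathbb R^d$, let $W=[-2,2]^d$ and let $\eta>0$. Suppose we are given layers with $M$ functions in total, multipliers for each of $N$ facilities in each layer, and numbers $\mu_{kl}\ge0$. Then there is an instance of (1), with one demand point per function, such that:*

1. *For $X\in W^N$, we have $X\in O_\sigma$ exactly when every $\sigma^k$ lists the layers in their given order and sorts each of them at $x_k$.*
2. *If $O_\sigma$ meets $W^N$, then on $W^N$ the function $F_\sigma$ is the sum of the corresponding terms, the interactions $\mu_{kl}\gamma(x_k-x_l)$, and an $\eta$-Lipschitz function. The same holds for $F$ with the sorted terms.*

*Proof:* Let $L$ be a Lipschitz constant for all the given functions. Add $\eta'=\eta/(NML)$ to every multiplier. This changes the sum of the terms, sorted or not, by an $\eta$-Lipschitz function. Let $\Lambda$ be the largest multiplier after the change, and put $\theta=\eta'/\Lambda$.

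Consider a function $\ell(x)=w\langle p,x\rangle+\ell(0)$ in layer number $j$, where $p$ is a vertex of $B^o$. Choose $b$ in the relative interior of the facet of $B$ on which $\langle p,\cdot\rangle=1$, using different points $b$ for the $M$ functions. Introduce the demand point

$$a=-\frac{jR+\theta^j\ell(0)}{\theta^jw}\,b\qquad\text{with weight }\theta^jw. \tag{4}$$

For large $R$ these points are distinct, and $W-a$ lies in the cone over the chosen facet. The weighted distance from $a$ then equals $jR+\theta^j\ell(x)$ on $W$. Take $R$ also so large that $|\ell|<R/2$ on $W$ for all the functions. Distances from different layers cannot interleave on $W$, which proves the first assertion.

As lambdas for the positions occupied by layer $j$, take its multipliers times $\theta^{-j}$. They are nondecreasing, since $\theta^{-j}\Lambda=\theta^{-j-1}\eta'$. Each maximum in (2) is attained in the layer of its last index. The powers of $\theta$ cancel, and the numbers $jR$ contribute a constant. This proves the second assertion. □

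For rational input, both proofs are constructions in polynomial time. If $\gamma$ and $M$ are fixed and the given numbers have $O(m)$ bits, the resulting numbers have $O(m+\log N)$ bits. Indeed, $R$ need only exceed a constant multiple of the largest coefficient of the given functions.

## 3 Switching circuits

**Definition 3.1.** *A* switching circuit *is a list of nodes $0,1,2,\dots$. Node $0$ is the constant $0$. Every other node is the NOT of an earlier node, the OR of two earlier nodes, or a* switch*. There are at least two switches. Each switch $i$ has a* target node *$\tau(i)<i$ and a* release node*, which may be anywhere in the list.*

A *state* is a $0/1$ vector $\xi$, indexed by the nodes, that has $\xi_0=0$ and obeys all the gates. It is determined by the values of the switches. A switch $i$ is *released* if its release node has value 1, and *on target* if $\xi_i=\xi_{\tau(i)}$.

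A *run* is a sequence of states $\xi^1,\dots,\xi^T$ with two properties:

- For $t<T$, exactly one switch is released in $\xi^t$. It is off target, and flipping it gives $\xi^{t+1}$.
- In $\xi^T$, all switches are on target.

A flip does not affect earlier nodes, so it puts the flipped switch on target.

**Example 3.1.** Take $n\ge2$ switches with values $z_1,\dots,z_n$. Put $c_0=0$ and $c_i=c_{i-1}\oplus z_i$, where $\oplus$ is addition modulo 2. Let $c_{i-1}$ be the target of the $i$-th switch, which is then off target exactly when $c_i=1$. Release the last switch with $c_i=1$. Using the ORs of the suffixes of $(c_1,\dots,c_n)$, this takes $O(n)$ nodes.

Flipping the released switch complements $c_i,\dots,c_n$, so it decreases $c=\sum_i2^{n-i}c_i$ by one. From $z=(1,0,\dots,0)$ we obtain a run with $T=2^n$, in which $c$ descends from $2^n-1$ to $0$.

Now fix any circuit and a run. The *parity* of a state is the sum of its switch values modulo 2. It alternates along the run. Append the following nodes:

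- a node $\mathbf 1$, the NOT of node $0$;
- for each switch $i$, its negation $\bar\imath$;
- for each switch $i$ and $\pi\in\{0,1\}$, a node $\beta(i,\pi)$ that has value 0 exactly when $i$ is not released and the parity is $\pi$.

Including auxiliary gates, this enlarges the circuit by at most a constant factor. Let the nodes now be $0,\dots,m$, and put

$$\kappa_r=4^{-r},\qquad \varepsilon=4^{-m-3},\qquad s(u,v)=u+\varepsilon(2v-1).$$

Let $Q$ be the set of $\xi\in[0,1]^{m+1}$ with $\xi_0=0$ and

$$\xi_r=1-\xi_\alpha\ \text{ if }r=\mathrm{NOT}(\alpha),\qquad \xi_r\ge\xi_\alpha,\ \xi_r\ge\xi_\beta\ \text{ if }r=\mathrm{OR}(\alpha,\beta).$$

Define

$$f(\xi)=\sum_{\text{OR nodes }r}\kappa_r\xi_r+\sum_{\text{switches }i}3\kappa_i\,|\xi_i-\xi_{\tau(i)}|.$$

A *sensor* is a pair of nodes $(\alpha,\beta)$ with a *strength* $\rho$. Its *reading* is $s(\xi_\alpha,\xi_\beta)$. Each switch $i$ receives five sensors:

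- four *ordinary* sensors of strength $2\kappa_i$, with $\alpha\in\{i,\bar\imath\}$ and $\beta\in\{\beta(i,0),\beta(i,1)\}$;
- a *starter* $(\alpha,\mathbf 1)$ of strength $10\kappa_i$, where $\alpha\in\{i,\bar\imath\}$ is chosen with $\xi^1_\alpha=0$.

At time $t\ge1$, a sensor is *low* if $\xi^t_\alpha=\xi^t_\beta=0$, and its reading is then $-\varepsilon$. Otherwise it is *high*, and its reading is at least $\varepsilon$. At time 0 all sensors are declared low. In view of (3), define for $0\le t<T$

$$g_t(\xi)=\sum_{\text{low at time }t}3\rho\,s(\xi_\alpha,\xi_\beta)^+\;+\sum_{\text{high at time }t}\rho\,s(\xi_\alpha,\xi_\beta)^-.$$

Finally, put $g_T=0$ and $\xi^{T+1}=\xi^T$.

The constants have the following meaning, in units of $\kappa_i$. The target pulls a switch with force 3. If the switch is not released, one sensor turns high and holds it with force 6, while at most one turns low and pushes it away with force 2. Since $6-2>3$, it stays. A released switch is not held, and since $3>2$, it moves to its target.

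**Lemma 3.1.** *For $0\le t\le T$ and all $\xi\in Q$,*

$$(f+g_t)(\xi)\ \ge\ (f+g_t)(\xi^{t+1})+\varepsilon\|\xi-\xi^{t+1}\|.$$

*Proof:* Write $\xi^*=\xi^{t+1}$, $\delta_r=|\xi_r-\xi^*_r|$, $\Delta_r=\max_{j\le r}\delta_j$ and $\Delta=\Delta_m$. Note that $\Delta_0=0$. For $r\ge1$, let $\kappa_rD_r$ be the change, from $\xi^*$ to $\xi$, of the summands of $f+g_t$ that belong to node $r$. The sensors of a switch belong to that switch. We claim that

$$D_r\ge\delta_r-3\Delta_{r-1}-48\varepsilon\Delta. \tag{5}$$

For a NOT node, $D_r=0$ and $\delta_r\le\Delta_{r-1}$. For an OR node with $\xi^*_r=0$, we have $D_r=\delta_r$. For an OR node with $\xi^*_r=1$, some input $\alpha$ has $\xi^*_\alpha=1$. Then $\delta_r\le\delta_\alpha\le\Delta_{r-1}$, so $D_r=-\delta_r\ge\delta_r-2\Delta_{r-1}$. Thus (5) holds for gates.

Let $r=i$ be a switch. Its target term contributes at least $-3\delta_i-3\Delta_{i-1}$ to $D_i$. If $i$ is on target in $\xi^*$, it contributes at least $3\delta_i-3\Delta_{i-1}$. This settles $t=T$. For the other times, note that $\delta_{\bar\imath}=\delta_i$, so the reading of any sensor of $i$ changes by at most $\delta_i+2\varepsilon\Delta$.

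If $t=0$, the four ordinary sensors contribute at least $-24(\delta_i+2\varepsilon\Delta)$. The starter has reading $\delta_i+\varepsilon$ and contributes $30\delta_i$. Adding the target term gives (5).

Let $1\le t<T$. No sensor is low at both times $t$ and $t+1$, because the parity changes. A sensor that is high at both times has a nonnegative summand vanishing at $\xi^*$, so its contribution is nonnegative. At most one sensor of $i$ is low at time $t+1$, and it contributes at least $-2(\delta_i+2\varepsilon\Delta)$. There are two cases.

- *The switch $i$ is released at time $t$.* None of its sensors is low at time $t$, and it is on target in $\xi^*$. Hence $D_i\ge(3-2)\delta_i-3\Delta_{i-1}-4\varepsilon\Delta$.
- *The switch $i$ is not released at time $t$.* Exactly one of its sensors $(\alpha,\beta)$ is low at time $t$. It has $\xi^*_\alpha=0$ and $\xi^*_\beta=1$. Its reading is $\varepsilon$ at $\xi^*$ and $\varepsilon+\delta_i-2\varepsilon\delta_\beta$ at $\xi$, so it contributes at least $6(\delta_i-2\varepsilon\Delta)$. Hence $D_i\ge(6-2-3)\delta_i-3\Delta_{i-1}-16\varepsilon\Delta$.

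This proves (5). Using $\delta_r\ge\Delta_r-\Delta_{r-1}$, $4\kappa_r=\kappa_{r-1}$ and $\sum_{r\ge1}\kappa_r\le1/3$, we obtain

$$\sum_{r=1}^m\kappa_rD_r\ \ge\ \sum_{r=1}^m(\kappa_r\Delta_r-\kappa_{r-1}\Delta_{r-1})-16\varepsilon\Delta=(\kappa_m-16\varepsilon)\Delta\ \ge\ \varepsilon\Delta.\qquad\square$$

## 4 The multifacility lower bound

Let $K\subset\mathbb R^2$ be a bounded set of permitted starting positions. After a linear change of coordinates, $e_1=(1,0)$ and $e_2=(0,1)$ are vertices of $B$. Translating and dilating an instance does not affect the behavior of the algorithm, so we may also assume

$$K\subset[-2,-1]\times[0,1].$$

Then $s<0$ on $K$. These changes can be made rational when $\gamma$ is rational.

For $j=1,2$, choose $q_j$ with $\langle q_j,x\rangle\le1$ on $B$ and equality only at $e_j$. The function

$$\psi_j(x)=\gamma(x)-\langle q_j,x\rangle$$

is nonnegative and vanishes exactly on the ray $\mathbb R_+e_j$. It is a maximum of finitely many linear functions. By Hoffman's bound [4], the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. Hence

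$$\operatorname{dist}(x,\mathbb R_+e_j)=O(\psi_j(x)), \tag{6}$$

with a constant depending only on $\gamma$.

### 4.1 Representing a circuit by facilities

For each node $r$, introduce two facilities $h_r$ and $h'_r$, called *markers*. Their intended positions are $(\xi_r,0)$ and $(0,\xi_r)$. Every other facility has a *type* $(\alpha,\beta)$ and the intended position $(\xi_\alpha,\xi_\beta)$. The table lists all facilities, with $(u,v)$ denoting the position of the facility concerned.

| For each | Facility | Penalty | Cost |
|---|---|---|---|
| node $r$ | $h_r$ | $\lvert v\rvert+(u+v-1)^+$, plus $\lvert u\rvert$ if $r=0$ | $\kappa_ru$ if $r$ is an OR node |
| node $r$ | $h'_r$ | $\lvert u\rvert$ | |
| node $r$ | type $(r,r)$ | $\lvert u-v\rvert$ | |
| $r=\mathrm{NOT}(\alpha)$ | type $(\alpha,r)$ | $\lvert u+v-1\rvert$ | |
| input $\alpha$ of an OR node $r$ | type $(\alpha,r)$ | $(u-v)^+$ | |
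| switch $i$ | type $(i,\tau(i))$ | | $3\kappa_i\lvert u-v\rvert$ |
| sensor $(\alpha,\beta)$ | type $(\alpha,\beta)$ | | its summand of $g_t$, with reading $s(u,v)$ |

Every facility $x$ of type $(\alpha,\beta)$ also has the *link penalty*

$$\psi_2(x-h_\alpha)+\psi_1(x-h'_\beta).$$

There are $N=O(m)$ facilities. Let $\Pi(X)$ be the sum of all penalties, $E_t(X)$ the sum of all costs, and $X(\xi)$ the vector of intended positions. For $\xi,\xi'\in Q$ we have

$$\Pi(X(\xi))=0,\qquad E_t(X(\xi))=(f+g_t)(\xi),\qquad \|X(\xi)-X(\xi')\|=\|\xi-\xi'\|.$$

The costs belonging to node $r$ have total Lipschitz constant at most $(6+4\cdot12+60)\kappa_r=114\kappa_r$. Thus $E_t$ is $40$-Lipschitz. Put $X^t=X(\xi^t)$ for $1\le t\le T+1$.

**Lemma 4.1.** *There is an integer $H=O(m)$ such that $\Phi_t=H\Pi+E_t$ satisfies*

$$\Phi_t(X)\ge\Phi_t(X^{t+1})+\varepsilon\|X-X^{t+1}\|$$

*for all $X\in\mathbb R^{2N}$ and $0\le t\le T$.*

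*Proof:* Let $P=\Pi(X)$, let $\zeta_r$ be the first coordinate of $h_r$, and let $\zeta'_r$ be the second coordinate of $h'_r$. The other coordinates of the markers have absolute value at most $P$.

By (6), a facility of type $(\alpha,\beta)$ lies within $O(P)$ of $(\zeta_\alpha,\zeta'_\beta)$, and its coordinates are at least $-O(P)$. The facility of type $(r,r)$ therefore gives $|\zeta_r-\zeta'_r|=O(P)$ and $\zeta_r\ge-O(P)$. It follows that $\|X-X(\zeta)\|=O(P)$. The remaining penalties show that $\zeta$ violates each constraint of $Q$ by $O(P)$.

Repair $\zeta$ in the order of the nodes:

- Set $\xi_0=0$.
- For a switch, take the point of $[0,1]$ nearest to $\zeta_r$.
- For $r=\mathrm{NOT}(\alpha)$, set $\xi_r=1-\xi_\alpha$.
- For $r=\mathrm{OR}(\alpha,\beta)$, set $\xi_r=\max\{\xi_\alpha,\xi_\beta,\min(\zeta_r,1)\}$.

Each node increases the largest error by $O(P)$. We obtain $\xi\in Q$ with $\|X-X(\xi)\|\le CmP$, for an integer $C$ depending only on $\gamma$.

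Take $H=41Cm$. The Lipschitz bound for $E_t$ and Lemma 3.1 give

$$\begin{aligned}\Phi_t(X)&\ge\|X-X(\xi)\|+(f+g_t)(\xi)\\&\ge\|X-X(\xi)\|+\Phi_t(X^{t+1})+\varepsilon\|X(\xi)-X^{t+1}\|.\end{aligned}$$

The triangle inequality completes the proof. □

### 4.2 Sixteen demand points

**Proposition 4.1.** *There is an instance of (1) with $M=16$, $N=O(m)$ and $\mu_{kl}\in\{0,1\}$ in which $X^0,X^1,\dots,X^T$ is forced for every $X^0\in K^N$, and $X^T$ is the unique minimizer of $F$. For fixed $K$ and rational $\gamma$, the instance is computable in polynomial time from the circuit and $\xi^1$, and its numbers have $O(m)$ bits.*

*Proof:* By Lemma 2.1 we can form:

- one sensor layer for $s$;
- four hinge layers, for $u$, $v$, $u-v$ and $u+v-1$;
- four single layers that generate all linear functions.

These contain $4+8+4=16$ functions.

For a facility $x_k$ of type $(\alpha,\beta)$, put $\mu_{kl}=H$ when $x_l$ is $h_\alpha$ or $h'_\beta$. All other $\mu_{kl}$ are zero. Up to linear functions, the interactions equal $H$ times the link penalties. Numbering the markers last ensures that $\mu_{kl}\ne0$ only for $k<l$.

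Since $|\varphi|=2\varphi^+-\varphi$, the hinge layers produce $H$ times the other penalties, and also the target costs, again up to affine functions. In the sensor layer, give each sensor facility its strength as multiplier, and give all other facilities the multiplier zero.

What remains for each facility is an affine function that does not depend on $t$. It accounts for the OR costs and for the affine discrepancies above, including the part $\rho(\ell+3\ell')$ of (3). Produce its linear part with the single layers. Now apply Lemma 2.2 with $\eta=\varepsilon/2$.

Let $t<T$ and $X^t\in O_\sigma$. A sensor facility has $s<0$ at $X^t$ if it is low at time $t$, and $s>0$ if it is high. This includes $t=0$, since $s<0$ on $K$. In the sensor layer, $\sigma$ must therefore place $\ell$ first for low sensors and last for high sensors. No other term depends on $\sigma$. By (3) and Lemma 2.2, the function $F_\sigma-\Phi_t$ is $\varepsilon/2$-Lipschitz on $W^N$. Lemma 4.1 gives

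$$F_\sigma(X)\ge F_\sigma(X^{t+1})+\tfrac{\varepsilon}{2}\|X-X^{t+1}\|\qquad(X\in W^N).$$

The point $X^{t+1}$ is interior to $W^N$ and $F_\sigma$ is convex. Hence $X^{t+1}$ is the unique global minimizer of $F_\sigma$.

Some sensor is low at time $t$ and high at time $t+1$. For $t=0$, take a starter. For $t\ge1$, take the low sensor of a switch that is not released. Thus $X^{t+1}\notin O_\sigma$, and the sequence is forced.

With sorted terms, the same argument shows that $F-\Phi_T$ is $\varepsilon/2$-Lipschitz on $W^N$. So $X^T$ is the unique minimizer of $F$.

Finally, divide all lambdas and all $\mu_{kl}$ by $H$. The layers and multipliers have $O(m)$ bits, and the remark after Lemma 2.2 gives the assertions on size and computability. □

Applying this to Example 3.1 proves the main result.

**Theorem 4.1.** *Let $\gamma$ be any polyhedral gauge in the plane and let $K\subset\mathbb R^2$ be bounded. For every $n\ge2$ there is an instance of (1), with 16 weighted demand points and $N=O(n)$ new facilities, on which Algorithm 1.1 makes $2^n$ strictly improving moves from every starting point in $K^N$. The iterates do not depend on the choices made in Steps 2 and 3. If $\gamma$ is rational, the data are rational numbers of $O(n)$ bits.*

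Extra facilities of type $(0,0)$ can be added at will, so the bound is $2^{\Omega(N)}$ for all large $N$. On the other hand, there are only $(M!)^N$ tuples $\sigma$, and a forced sequence cannot use one twice. For $M=16$, the greatest possible length of a forced sequence is therefore $2^{\Theta(N)}$.

The theorem covers the rectangular norm and the hexagonal norm used in the examples of [9].

## 5 Extensions

### 5.1 Predicting the iterates

An optimum of (1) can be computed in polynomial time [2]. The route that the descent takes to it can encode any computation in polynomial space.

**Theorem 5.1.** *Fix a rational polyhedral gauge in the plane. Given an instance of (1) with $M=16$, a starting point, an index $k$ and a point $\bar x$, it is PSPACE-hard to decide whether some iterate of Algorithm 1.1 has $x_k=\bar x$. This holds however the choices in the algorithm are made.*

*Proof:* We reduce from the following problem. Given a Boolean circuit for a map $\Gamma:\{0,1\}^n\to\{0,1\}^n$ and a vector $y^0$, decide whether the first bit of $\Gamma^j(y^0)$ is 1 for some $j\ge0$. This is PSPACE-hard: let $\Gamma$ advance a configuration of a polynomial-space machine, with the first bit recording acceptance. Only $j\le2^n$ needs to be considered.

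Take the counter of Example 3.1 with $n+3$ switches. Append two registers $y,y'$ of $n$ switches each, initially equal to $y^0$ and $0$. All register switches have the target $c_{n+3}=c\bmod2$. Assign *desired values* as follows:

- If $c\equiv3$ or $2\pmod4$, the desired value of $y'$ is $\Gamma(y)$.
- If $c\equiv1$ or $0\pmod4$ and $c>0$, the desired value of $y$ is $y'$.
- If $c=0$, the desired value of both registers is $0$.

Release the first register switch that has a desired value equal to $c\bmod2$ and different from its present value. If there is none and $c>0$, release the counter switch as before. These rules have a circuit of polynomial size, and they release only switches that are off target.

While $c$ is odd, the required ones are written. While $c$ is even, the required zeros are written. Each block of four counter values, except the last block, thus replaces $y$ by $\Gamma(y)$. There are $2^{n+1}-1$ such blocks. At $c=0$ the registers are cleared, and all switches end on target. We have obtained a run in which the first switch $i$ of $y$ takes the value 1 at some time exactly when the given instance is positive.

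Apply Proposition 4.1, and ask whether the marker $h_i$ ever lies at $(1,0)$. No further points are visited after $X^T$. Indeed, all later tuples $\sigma$ satisfy $X^T\in O_\sigma$, and then $X^T$ is the unique minimizer of $F_\sigma\ge F$. □

### 5.2 General gauges

For a non-polyhedral gauge, Step 3 is a convex program, as proposed for the Euclidean norm in [9, Section 5.2]. The lower bound survives, and it does not depend on any exact coincidence in the data.

**Theorem 5.2.** *Let $\gamma$ be any gauge in the plane, let $K$ be bounded and let $n\ge2$. There is an instance of (1) with $M=16$ and $N=O(n)$ on which every execution of Algorithm 1.1 starting in $K^N$ makes at least $2^n$ moves. The same holds for all instances of (1) with sufficiently close demand points, weights, lambdas and interaction coefficients.*

*Proof:* We repeat the construction for Example 3.1 with three changes.

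First, let $e_1,e_2$ be linearly independent exposed points of $B$. They exist because $B$ is the closed convex hull of its exposed points (Straszewicz's theorem, see [11]). The functions $\psi_j$ are still nonnegative and vanish exactly on $\mathbb R_+e_j$. Thus the zero set of $\Pi$ is still $\{X(\xi):\xi\in Q\}$, although (6) may fail.

Let $U_t$ be the open ball of radius $\varepsilon/4$ about $X^t$ for $t\ge1$, and let $U_0=K^N$. As $H\to\infty$, every accumulation point of minimizers of $H\Pi+E_t$ over $W^N$ minimizes $E_t$ on the zero set of $\Pi$. By Lemma 3.1, it equals $X^{t+1}$. We can therefore fix $H$ and $\omega>0$ such that

$$\min_{W^N\setminus U_{t+1}}\Phi_t\ \ge\ \min_{W^N}\Phi_t+3\omega\qquad(0\le t<T). \tag{7}$$

Second, replace the vertices of $B^o$ by the gradients $p=\nabla\gamma(b)$ at boundary points $b$ of $B$ where $\gamma$ is differentiable. These gradients lie on the boundary of $B^o$. Such points $b$ are dense in the boundary of $B$, so the closed convex hull of the gradients is $B^o$. The proof of Lemma 2.1 therefore applies to them.

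Third, use these points $b$ in (4). By homogeneity and differentiability,

$$\theta^jw\,\gamma(x-a)-jR\ \longrightarrow\ \theta^j\ell(x)\qquad(R\to\infty),$$

uniformly on $W$.

On $U_t$, each sensor reading has the sign prescribed for time $t$ and absolute value at least $\varepsilon/2$. Choose $\eta$ small and then $R$ large. If $O_\sigma$ meets $U_t$, then $\sigma$ lists the layers in order and places $\ell$ first or last for each sensor, according to its state at time $t$. For $t<T$ and such $\sigma$, the function $F_\sigma$ is within $\omega$ of $\Phi_t$ on $W^N$, up to an additive constant.

By (7), all minimizers of $F_\sigma$ over $W^N$ lie in $U_{t+1}$. By convexity, so do all its global minimizers. Some sensor changes its state, so $U_{t+1}$ does not meet $O_\sigma$. Induction gives $T=2^n$ moves.

The estimates involve finitely many $\sigma$ on a compact set, and they can be made with room to spare. They persist under small changes of the data. In particular, the demand points can be made distinct. □

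### 5.3 One facility in high dimension

The single facility analysis in [9] assumes that the dimension is fixed. This assumption cannot be dropped.

**Proposition 5.1.** *For every $n\ge2$ there is a weighted single facility instance with nondecreasing lambdas, the Tchebychev norm, dimension $O(n)$ and $O(n)$ demand points that has a forced sequence of $2^n-1$ moves.*

*Proof:* Use the circuit of Example 3.1, and let $\xi\in\mathbb R^{m+1}$ itself be the location. The admissible functions are now the nonconstant affine functions of one coordinate. Hence every affine function of at most two coordinates is a difference of two admissible ones.

Let $\Pi_0$ be the sum of the violations of the constraints of $Q$. The repair argument of Lemma 4.1 shows that $41(m+1)\Pi_0+f+g_t$ satisfies the inequality of Lemma 3.1 on the whole space. Use a hinge layer for each constraint and each target term, a sensor layer for each sensor, and $2(m+1)$ single layers. Lemma 2.2 and the proof of Proposition 4.1 show that $\xi^1,\dots,\xi^T$ is forced. □

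### 5.4 Indistinguishable facilities

The second multifacility model of [9] sorts all $NM$ distances $d_i(x_k)$ in one list. Its objective $F_{II}$ weights this list by $0\le\lambda_1\le\dots\le\lambda_{NM}$ and adds the interactions. Our lower bound does not cover this model. The following elementary observation shows that it needs no multifacility algorithm at all.

**Proposition 5.2.** *Put $\bar\lambda_j=\sum_{r=1}^N\lambda_{(j-1)N+r}$. If $x^*$ minimizes $\bar F(x)=\sum_{j=1}^M\bar\lambda_jd_{(j)}(x)$, then $(x^*,\dots,x^*)$ minimizes $F_{II}$.*

*Proof:* For every permutation $\pi$ of $\{1,\dots,N\}$, the rearrangement inequality gives

$$F_{II}(X)\ge\sum_{k,j}\lambda_{(j-1)N+\pi(k)}\,d_{(j)}(x_k).$$

Averaging over $\pi$, we get $F_{II}(X)\ge\frac1N\sum_k\bar F(x_k)\ge\bar F(x^*)=F_{II}(x^*,\dots,x^*)$. □

### 5.5 Conclusions

For the non-interchangeable model, descent over ordered regions takes exponentially many moves in the worst case. This holds for every planar gauge, with a fixed number of demand points, and under any treatment of ties. For rational polyhedral gauges the compact formulation of [2] is therefore exponentially faster in the worst case.

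Our instances use weights and lambdas of very different magnitudes, and the set of starting positions is fixed before the instance is chosen. We do not know whether the lower bound holds for equal weights. It is also open whether random perturbations of inverse polynomial size make the expected number of moves polynomial.

## References

[1] Adler I, Papadimitriou C, Rubinstein A (2014) On simplex pivoting rules and complexity theory. In: Integer Programming and Combinatorial Optimization, LNCS 8494, pp. 13–24

[2] Blanco V, Puerto J, El-Haj Ben-Ali S (2014) Algorithms and dimensionality reductions for continuous multifacility ordered median location problems. arXiv:1401.0817

[3] Fearnley J, Savani R (2015) The complexity of the simplex method. In: Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 201–208

[4] Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards 49:263–265

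[5] Klee V, Minty GJ (1972) How good is the simplex algorithm? In: Shisha O (ed.) Inequalities III, Academic Press, pp. 159–175

[6] Lueker GS, Megiddo N, Ramachandran V (1990) Linear programming with two variables per inequality in poly-log time. SIAM Journal on Computing 19:1000–1010

[7] Nickel S, Puerto J (2005) Location theory: A unified approach. Springer

[8] Ogryczak W, Tamir A (2003) Minimizing the sum of the $k$ largest functions in linear time. Information Processing Letters 85:117–122

[9] Rodríguez-Chía AM, Nickel S, Puerto J, Fernández FR (2000) A flexible approach to location problems. Mathematical Methods of Operations Research 51:69–89

[10] Roughgarden T, Wang JR (2016) The complexity of the $k$-means method. In: 24th European Symposium on Algorithms, LIPIcs 57, article 78

[11] Schneider R (2014) Convex bodies: The Brunn–Minkowski theory, 2nd edn. Cambridge University Press

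[12] Vattani A (2011) $k$-means requires exponentially many iterations even in the plane. Discrete & Computational Geometry 45:596–616
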